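# Learning in Finite Time: A Critical Trial Duration Below Which Self-Stabilization of ART 1 Is Undecidable

Claude

*Autonomous unpublished manuscript*

The ART 1 network of Carpenter and Grossberg self-stabilizes when its memory traces are set to their asymptotes on every trial. This article analyses its differential learning laws when each trial lasts a finite time $\tau$, with instantaneous search and with the chosen category held for the trial. The behavior changes at $\tau^*=\ln(1/\bar z)$, where $\bar z$ is the critical top–down strength. If $\tau\ge\tau^*$, all traces converge under every input sequence. If, in addition, a list of patterns satisfying an explicit size condition is presented cyclically, then the sequence of chosen categories is eventually periodic, tied categories share their inputs as evenly as possible, and self-stabilization is decidable for rational data. Self-stabilization can nevertheless fail at every finite $\tau$ when vigilance is below 1. If $\tau<\tau^*$ and vigilance is below 1, then, for all values of the other parameters, a cyclic list can make the network simulate any counter machine from every admissible initial state. Self-stabilization is then undecidable, even for one fixed network and one fixed alphabet of patterns, and the time it takes has no computable bound.

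## 1. INTRODUCTION: HOW FAST MUST FAST LEARNING BE?

The adaptive resonance architecture ART 1 of Carpenter and Grossberg [1] learns categories of binary patterns. Its long term memory (LTM) traces obey differential equations. Its stability theorems concern the *fast learning case*, in which each trial brings the traces close to their asymptotes, and the proofs replace the traces by these asymptotes. Slower learning is left as a subject for further study [1, Sect. 27].

No trial of finite duration reaches the asymptotes. We therefore keep the learning laws as they are, give each trial a duration $\tau$, and ask how much of the stability theory survives.

### A. *The Critical Duration*

The $\frac23$ Rule removes a feature from a template for good once its top–down trace has fallen to a critical strength $\bar z$. A trial on which the feature is mismatched multiplies this trace by $e^{-\tau}$. Thus

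$$\tau^*=\ln(1/\bar z) \tag{1}$$

is the shortest duration at which one mismatch always removes a feature. We show that this duration separates a predictable learning process from a universal computer.

### B. *Long Trials: Convergent Memory and Shared Inputs*

For $\tau\ge\tau^*$, all LTM traces converge (Theorem 1). The code need not converge with them. When two categories fit an input equally well in the limit, the choice between them is made by the remains of traces that are decaying to zero. The category that has been used less has the larger remains.

For cyclic lists whose patterns meet a size condition, this mechanism balances the use of the categories and makes the coding sequence eventually periodic (Theorem 2). With rational data the period can be computed (Corollary 1). For any vigilance $\rho<1$ and any finite $\tau\ge\tau^*$, three patterns suffice to cause perpetual recoding (Theorem 3).

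### C. *Short Trials: Universal Computation*

For $\tau<\tau^*$, a template can survive occasional mismatches, and the bottom–up traces of a node then record its most recent input. This provides rewritable memory. The decaying remains provide unbounded counters.

For any $\rho<1$, a cyclic list can combine the two to run an arbitrary counter program (Theorem 4). Self-stabilization is therefore undecidable (Theorem 5). This happens although, after the first list presentation, no template changes, no category is created, and no search occurs.

### D. *Earlier Work*

Moore [2] studied fast learning ART 1 as a clustering algorithm. Georgiopoulos, Heileman, and Huang [3–5] bounded the number of list presentations it needs, and showed that the bound conjectured in [1] holds for small values of the parameter $L$ and can fail for large ones. Heileman, Georgiopoulos, and Abdallah [6] realized both fast and slow trials by a self-contained system of differential equations. Fuzzy ART [7] has convergent weights at every learning rate, but it uses a different law, under which weights never increase. See [8] for a survey. We know of no earlier result on the long-run code of the original laws at finite $\tau$.

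The balanced load in Theorem 2 is the one studied by Fujishige [9] and Hajek [10], and its connection with least-load routing is known [11]. What is new here is that the ART 1 laws perform such routing.

Machine simulation is the usual route to undecidability in recurrent networks, piecewise affine systems, queues, and point processes [12–15]. Storing a counter as the difference of two growing quantities is also a standard device. In those works the weights or transition rules are designed for the purpose. Closer in spirit is the proof that a training sequence can make online gradient descent solve PSPACE-complete problems [16]. In the present article the learning laws, their parameters, and the initial traces are all given, and only the input list is designed.

Section 2 defines the model. Sections 3 and 4 treat long trials. Sections 5 and 6 construct unstable codes, and Sections 7–9 prove universality and undecidability.

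## 2. NETWORK EQUATIONS: LEARNING DURING A TRIAL OF FINITE DURATION

The field $F_1$ has $M$ nodes, called *features* and indexed by $i$. The field $F_2$ has $N$ *nodes*, indexed by $j$. An input pattern $I$ is a nonempty set of features. The parameters are $L>1$, $K>0$, $0<\rho\le1$, $0<\bar z<1$, and $0<\tau<\infty$. In the notation of [1], $\bar z=(B_1-1)/D_1$. We write

$$\beta=L-1,\qquad \gamma=K\tau .$$

Node $j$ has bottom–up traces $z_{ij}$, top–down traces $z_{ji}$, and *template* $V^{(j)}=\{i: z_{ji}>\bar z\}$. Initial traces are *admissible* if they satisfy the Direct Access and Template Learning Inequalities of [1]:

$$0<z_{ij}(0)<\frac{L}{\beta+M},\qquad \bar z<z_{ji}(0)\le 1. \tag{2}$$

We always assume (2). A node that has not yet coded an input is *uncommitted*. Its template contains every feature.

*Choice and Search*

When $I$ is presented, nodes are tried in decreasing order of

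$$O_j=\sum_{i\in I}z_{ij},$$

with exact ties broken by index. The first node $J$ that passes the vigilance test $|I\cap V^{(J)}|\ge\rho|I|$ *codes* $I$. If it is the first node tried, $I$ has *direct access* to it. If no node passes, $I$ is rejected and nothing changes.

*Matching and Learning*

Node $J$ stays active for time $\tau$. By the $\frac23$ Rule, the active set at $F_1$ is $X=I\cap V^{(J)}$. Only the traces of $J$ change, according to [1, Eqs. (48), (49)]:

$$\dot z_{iJ}=\begin{cases}K[L-(\beta+|X|)z_{iJ}]& i\in X\\ -K|X|z_{iJ}& i\notin X,\end{cases}\qquad 
\dot z_{Ji}=\begin{cases}1-z_{Ji}& i\in X\\ -z_{Ji}& i\notin X.\end{cases} \tag{3}$$

Top–down traces rise inside $X$ and fall outside it, so $X$ is constant during the trial. With $x=|X|$, the trial has the effect

$$z_{iJ}\mapsto\begin{cases}\dfrac{L}{\beta+x}+\Big(z_{iJ}-\dfrac{L}{\beta+x}\Big)e^{-\gamma(\beta+x)}& i\in X\\[2mm] z_{iJ}\,e^{-\gamma x}& i\notin X,\end{cases}\qquad 
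z_{Ji}\mapsto\begin{cases}1-(1-z_{Ji})e^{-\tau}& i\in X\\ z_{Ji}\,e^{-\tau}& i\notin X.\end{cases} \tag{4}$$

All traces remain in $(0,1]$, and a feature that leaves a template never returns.

In [1] the choice at $F_2$ is re-evaluated throughout a trial, and it is proved that fast learning never overturns it. Here, holding the choice is part of the model. Sections 3 and 4 use this convention. The constructions of Sections 5–9 do not need it, because there the active node keeps the largest input among unreset nodes throughout every trial.

*Self-Stabilization*

A *list* is a finite sequence of patterns, possibly with repetitions, presented cyclically. The *coding sequence* records the outcome of each trial. The code *self-stabilizes* if, from some trial on, each pattern of the list is always coded by the same node or is always rejected.

The following estimate holds for every $\tau$.

**LEMMA 1 (Memory of the last trial).** *At all times $\sum_i z_{ij}\le L$. If the last trial coded by $j$ had active set $X$, with $|X|=x$, then for every set $Y$ of features*

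$$\Big|\sum_{i\in Y}z_{ij}-\frac{L|Y\cap X|}{\beta+x}\Big|\le Le^{-\gamma x}. \tag{5}$$

*Proof.* The sum $Z=\sum_i z_{ij}$ starts below $L$ by (2). During a trial of $j$, (3) gives $\dot Z\le Kx(L-Z)$. Hence $Z\le L$ always. By (4),

$$\sum_{i\in Y}z_{ij}=\big(1-e^{-\gamma(\beta+x)}\big)\frac{L|Y\cap X|}{\beta+x}+R,\qquad 0\le R\le Le^{-\gamma x}.$$

Since $|Y\cap X|<\beta+x$, inequality (5) follows. This completes the proof of Lemma 1.

## 3. LONG TRIALS: CONVERGENCE OF LTM TRACES AND DIRECT ACCESS

Suppose that $\tau\ge\tau^*$. Then $e^{-\tau}\le\bar z$, so (4) shows that after each trial the template of the coding node equals $X$.

Call a pattern $I$ *resolved* if $|I|<M$ and it satisfies the

*Resolution Inequality*

$$2(L+x)^2e^{-K\tau x}\le\min\{1,L-1\}\quad\text{for all integers }x\ge\rho|I|. \tag{6}$$

For any fixed parameters, (6) holds for all sufficiently large patterns. With $K=1$ and $L=2$, for example, it holds for every pattern if $\tau\ge3$, and whenever $\rho|I|>7$ if $\tau\ge\ln2$.

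As in [1], a template contained in $I$ is called a *subset template* of $I$.

**LEMMA 2 (Order of search).** *Let $\tau\ge\tau^*$, and let all inputs be resolved. Suppose that $V^{(j)}$ is a subset template of $I$ of size $x$, and that $|I\cap V^{(k)}|\le x$. Then $O_k<O_j$, unless $V^{(k)}$ is also a subset template of size $x$.*

*Proof.* Node $j$ is committed because $|I|<M$. The template of any committed node has passed a vigilance test, so (6) applies to its size. By (5),

$$O_j/L\ge \frac{x}{\beta+x}-e^{-\gamma x}.$$

Let $y=|V^{(k)}|$.

If $y<x$, then $O_k/L\le y/(\beta+y)+e^{-\gamma y}$, and

$$\frac{x}{\beta+x}-\frac{y}{\beta+y}>\frac{\beta}{(L+y)^2}\ge 2e^{-\gamma y}.$$

If $y=x$ and $V^{(k)}\not\subseteq I$, then $O_k/L\le (x-1)/(\beta+x)+e^{-\gamma x}$.

If $y>x$, then $O_k/L\le x/(\beta+x+1)+e^{-\gamma x}$. This follows from (5) when $k$ is committed and from (2) when it is not.

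In the last two cases, the fraction in the bound lies below $x/(\beta+x)$ by more than $(L+x)^{-2}\ge2e^{-\gamma x}$. Thus $O_k<O_j$ in every case. This completes the proof of Lemma 2.

**THEOREM 1 (Convergent memory).** *Let $\tau\ge\tau^*$. Under any infinite sequence of inputs, there is a trial after which no template changes and no node becomes committed. All LTM traces converge.*

*If all inputs are resolved, then no two committed nodes ever have the same template. Moreover, after that trial every coded input has direct access to a node carrying one of its largest subset templates.*

*Proof.* There are finitely many nodes, and templates only shrink. This proves the first assertion. On every later trial $X=V^{(J)}\subseteq I$. By (4), the traces of a node that codes infinitely many trials converge to the fast learning asymptotes. The traces of the other nodes are eventually constant.

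Now let all inputs be resolved. Suppose that $k$ codes $I$ and thereby acquires a new template $I\cap V^{(k)}$ that is already carried by a node $j$. Then $j$ passes the vigilance test. The old template of $k$ was not a subset of $I$, so Lemma 2 gives $O_j>O_k$. This contradicts the choice of $k$.

Finally, let $J$ code $I$ after the templates have stopped changing. A larger subset template would pass the vigilance test and would precede $J$ by Lemma 2. Hence $V^{(J)}$ is a largest one. Any node $k$ that fails the test has $|I\cap V^{(k)}|<\rho|I|\le|V^{(J)}|$, and so comes after $J$ by Lemma 2. Thus $J$ is the first node tried. This completes the proof of Theorem 1.

## 4. TIED TEMPLATES: BALANCED LOADS AND EVENTUAL PERIODICITY

Theorem 1 does not say which largest subset template is chosen. We now analyse this choice for a list $I_1,\dots,I_m$ of resolved patterns.

Once the templates are constant, each $I_q$ is either always coded or always rejected. We ignore the rejected positions. Let $S_q$ be the set of nodes that carry a largest subset template of $I_q$ and code infinitely many trials. For each $q$, choose a probability vector $(y_{qj})$ supported on $S_q$, and put $\chi_j=\sum_q y_{qj}$. The vectors $\chi$ so obtained form a polytope. Its unique point that minimizes $\sum_j\chi_j^2$ is the *balanced load*.

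**THEOREM 2 (Eventual periodicity).** *Let $\tau\ge\tau^*$, and let a list of resolved patterns be presented cyclically. Then the coding sequence is eventually periodic. The number $n_j(t)$ of trials coded by node $j$ during the first $t$ list presentations satisfies*

$$n_j(t)=\chi_jt+O(1), \tag{7}$$

*where $\chi$ is the balanced load.*

*Proof.* We first reduce the choice to a comparison of trial counts. We then prove (7), and deduce periodicity from it.

By Theorem 1, on all late trials $I_q$ is coded by the member of $S_q$ with the largest $O_j$. Let $x$ be the common template size in $S_q$, and let $n_j$ be the number of trials that $j$ has coded so far. By (4), there are constants $A_{qj}$ and $B_{qj}$ such that, on late trials at position $q$,

$$O_j=\frac{Lx}{\beta+x}+A_{qj}e^{-\gamma xn_j}+B_{qj}e^{-\gamma(\beta+x)n_j},\qquad j\in S_q. \tag{8}$$

The middle term is the sum of $z_{ij}$ over $i\in I_q\setminus V^{(j)}$. If $|S_q|\ge2$, these sets are nonempty, since the templates in $S_q$ are distinct subsets of $I_q$ of equal size. Then every $A_{qj}>0$, and the middle term eventually dominates the last. Hence there is an integer $G$ such that, on late trials at any position $q$,

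$$j,k\in S_q\ \text{ and }\ n_j>n_k+G\quad\Longrightarrow\quad O_j<O_k. \tag{9}$$

For each fixed value of $n_j-n_k$ in $[-G,G]$, the quantity $e^{\gamma xn_k}(O_j-O_k)$ has the form $c_1+c_2e^{-\gamma\beta n_k}$. Its sign is eventually constant. Thus on late trials the choice at position $q$ depends only on the differences $n_j-n_k$, truncated at $\pm(G+1)$.

To prove (7), fix vectors $y_q$ that give the balanced load. Then

$$y_{ql}>0\ \text{ and }\ j\in S_q\quad\Longrightarrow\quad\chi_l\le\chi_j, \tag{10}$$

since otherwise moving a little mass from $l$ to $j$ would lower the sum of squares. Fix a late presentation $t_1$, and put

$$H=\max_{j,l}|n_j(t_1)-n_l(t_1)|,\qquad D_j(t)=n_j(t)-n_j(t_1)-(t-t_1)\chi_j .$$

The $D_j(t)$ sum to zero. For a set $\Gamma$ of nodes, write $D(\Gamma)=\sum_{j\in\Gamma}D_j$. We claim that, for all $\Gamma$ and all $t\ge t_1$,

$$D(\Gamma)\le\phi(|\Gamma|),\qquad\text{where }\phi(k)=ck(N-k),\quad 2c=G+H+3m. \tag{11}$$

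This is true at $t_1$, and it is always true for the empty set and the set of all nodes. Assume it at time $t$, and let $k=|\Gamma|$ with $0<k<N$.

One presentation raises $D(\Gamma)$ by at most $m$. We may therefore suppose that $D(\Gamma)>\phi(k)-m$ at time $t$. For $j\in\Gamma$ and $l\notin\Gamma$, apply (11) to $\Gamma\setminus\{j\}$ and to $\Gamma\cup\{l\}$. This gives

$$D_j-D_l>2\phi(k)-\phi(k-1)-\phi(k+1)-2m=2c-2m .$$

Suppose that during the next presentation a node $j\in\Gamma$ codes position $q$, and that $y_{ql}>0$ for some $l\notin\Gamma$. By (10), $n_j(t)-n_l(t)>2c-2m-H$. At the trial in question, therefore, $n_j-n_l>2c-3m-H=G$. This contradicts (9).

Hence every position coded in $\Gamma$ has $y_q$ supported in $\Gamma$. There are at most $\sum_{j\in\Gamma}\chi_j$ such positions, so $D(\Gamma)$ does not increase. This proves (11). Applying it to single nodes and their complements gives $|D_j|\le cN$, which is (7).

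By (7), $n_j-n_k$ tends to $+\infty$ or $-\infty$ if $\chi_j\ne\chi_k$, and is bounded if $\chi_j=\chi_k$. At the start of a late presentation, the vector of bounded differences lies in a finite set. It determines all choices during that presentation, and hence its own next value. The coding sequence is therefore eventually periodic. This completes the proof of Theorem 2.

Call the parameters *rational* if $L,\rho,\bar z,e^{-\tau},e^{-K\tau}$, and $e^{-KL\tau}$ are rational. For instance, one may take $K=1$, $L=2$, and any rational $\rho,\bar z,e^{-\tau}$. By (4), rational traces then stay rational.

**COROLLARY 1 (Decidability).** *Let the parameters be rational, with $\tau\ge\tau^*$. Given $M$, $N$, rational admissible initial traces, and a list of resolved patterns, an algorithm finds a preperiod and a period of the coding sequence. In particular, it decides whether the code self-stabilizes.*

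*Proof.* Enumerate pairs $(t,p)$ with $p\ge1$, and simulate $t+p$ presentations. Discard the pair if a template changes during the last $p$ of them. Otherwise, test whether this last block of choices repeats forever, as follows.

If the block is repeated, the templates stay fixed. By (4), each $O_j$ at a given trial of the $r$th repetition is then a finite sum of terms $ca^r$, with known rational $c$ and $a>0$. The block repeats forever exactly when each of its choices beats every competitor that passes the vigilance test, for all $r$.

This is a finite set of conditions, each saying that such a sum is positive, or nonnegative, for all $r$. Each condition is decidable. After equal bases are merged, either the sum vanishes identically or the largest base with a nonzero coefficient fixes its sign beyond a computable value of $r$. The smaller values are checked directly.

By Theorems 1 and 2, some pair is accepted. This completes the proof of Corollary 1.

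## 5. ADDRESSING CATEGORY NODES

For the rest of the article, $0<\rho<1$. We construct inputs that can be coded only by one prescribed node, or only by one of two prescribed nodes.

### A. *The Patterns*

Fix a rational number $\theta<1$ satisfying the

*Addressing Inequalities*

$$1-\theta<\rho<\frac1{1+\theta}. \tag{12}$$

This is possible because $1-\rho<(1-\rho)/\rho$. Let $s$ be a large integer for which $\theta s$ is an integer. Throughout, "large" and $o(1)$ refer to $s\to\infty$ with $L,K,\rho,\bar z,\tau,\theta$ fixed. The estimates do not depend on the number of nodes, the list, or the initial traces.

We use a finite set of *working nodes*. Each has a *height* $h_j\in\{4,7\}$ and an intended template

$$W_j=C\cup P_j,\qquad |C|=(1-\theta)s,\qquad |P_j|=\theta s+h_j .$$

The common core $C$ and the private sets $P_j$ are pairwise disjoint. Inside $C$ choose disjoint sets $E_1,E_2,E_4,E_7$ with $|E_f|=f$, and put $E_0=\emptyset$. Outside all the $W_j$ choose a *seed* feature $d$ and some *tag* features $e$. Add unused features so that $M\ge4s$.

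The inputs are

$$\begin{aligned}
[j;f]&=W_j\setminus E_f &&\text{(solo input)},\\
[j]^+&=W_j\cup\{d\} &&\text{(seeded solo input)},\\
[j,k;f]&=(W_j\cup W_k\cup\{d,e\})\setminus E_f &&\text{(pair input)}.
\end{aligned}$$

Such an input is *addressed* to the nodes it names and has *type* $f$. A seeded input has type 0. The type never exceeds the height of an addressed node. Every input satisfies

$$s\le|I|\le(1+\theta)s+16\le2s, \tag{13}$$

so all inputs are resolved when $s$ is large.

A state of the network is *regular* if every committed node $j$ is a working node, has template $W_j$, and had active set $X_j=W_j\setminus E_{f_j}$ on its last trial, for some $f_j\le h_j$. The *level* of $j$ is

$$u_j=|X_j|-s=h_j-f_j\in[0,7].$$

### B. *Competition Between Levels*

**LEMMA 3 (The higher level wins).** *Let $s$ be large. In a regular state, present an input of type $f$ addressed to one or two committed nodes.*

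(i) *The input has direct access to an addressed node $J$, and $X=W_J\setminus E_f$. Node $J$ keeps the largest input from $F_1$ throughout the trial.*

(ii) *If the input is $[j,k;f]$, if $u_j>u_k$, and if $f=0$ or $f\notin\{f_j,f_k\}$, then $J=j$ and*

$$O_j-O_k\ge\frac{L\beta}{2(L+s+6)^2}. \tag{14}$$

(iii) *The new state is regular if $f=0$. It is also regular if $\tau<\tau^*$ and $J$ has coded at least $s-4$ earlier trials, the last $s-4$ of which were not of type $f$.*

*Proof.* By (2), (5), and (13),

$$O_j\ \begin{cases}=L-o(1)&\text{if $j$ is addressed},\\ \le L(1-\theta)+o(1)&\text{if $j$ is committed but not addressed},\\ \le L/2&\text{if $j$ is uncommitted}.\end{cases} \tag{15}$$

So an addressed node $J$ is tried first. It passes the vigilance test, because $|X|\ge s\ge\rho|I|$ by (12) and (13).

After read-out of the template, the input to a node $k$ is $\sum_{i\in X}z_{ik}$. For $k=J$ this starts at $L-o(1)$ and moves monotonically towards $L|X|/(\beta+|X|)=L-o(1)$. For every other node it is at most $L\max\{1-\theta,\frac12\}+o(1)$, since distinct $W_k$ meet only in $C$. This proves (i).

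Under the hypotheses of (ii), $I\cap X_j$ has $s+u_j-f$ elements. Lemma 1 gives

$$\Big|O_j-L\Big(1-\frac{\beta+f}{\beta+s+u_j}\Big)\Big|\le Le^{-\gamma s},$$

and likewise for $k$. The main terms differ by at least $L\beta/(L+s+6)^2$, while the errors are exponentially small in $s$. This proves (ii).

For (iii), only features in $E_f$ can leave the template. Each of them was active on the last $s-4$ trials of $J$. After the present trial, its top–down trace is therefore at least $e^{-\tau}(1-e^{-(s-4)\tau})$. This exceeds $\bar z$ for large $s$, because $e^{-\tau}>\bar z$. This completes the proof of Lemma 3.

### C. *Recruiting the Working Nodes*

**LEMMA 4 (Commitment).** *Let $s$ be large. In a regular state, suppose that the name $j$ is not yet in use and that an uncommitted node exists. Present $[j;0]$ or $[j]^+$, followed by $s-2$ copies of $[j;0]$. All these inputs are coded by one previously uncommitted node. When this node is given the name $j$, the resulting state is regular. If $\tau\ge\tau^*$, the single input $[j;0]$ has the same effect.*

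*Proof.* On the first trial, each committed template meets the input in $C$. It fails the vigilance test by (12). Hence an uncommitted node codes the input, with $X=I$. By (2) and (3), the input to this node increases during the trial, while the inputs to all others are constant. If $\tau\ge\tau^*$ and $I=W_j$, its template is now $W_j$.

On each of the next $s-2$ trials, the template of this node contains $W_j$, and its last active set is $W_j$ or $W_j\cup\{d\}$. The proof of Lemma 3(i) applies unchanged, so it codes the input with $X=W_j$. At the end, its top–down traces outside $W_j$ are at most $e^{-(s-2)\tau}\le\bar z$. This completes the proof of Lemma 4.

A *lap* is a sequence of $s$ trials, the first $s-1$ of type 0 and the last of type 2. A *solo lap* for $j$ consists of $s-1$ copies of $[j;0]$ followed by $[j;2]$. In a *seeded lap*, the first of these inputs is replaced by $[j]^+$.

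## 6. CODE INSTABILITY WITH THE $\frac23$ RULE IN FORCE

Carpenter and Grossberg [1, Sect. 8] exhibit a list that is recoded forever when the $\frac23$ Rule is violated. At finite $\tau$, no violation is needed.

**THEOREM 3 (Perpetual recoding).** *Let $0<\rho<1$ and $N\ge2$. For suitable $M$, the following lists of resolved patterns exist and have the stated behavior from all admissible initial traces.*

(a) *If $\tau\ge\tau^*$, there is a list of three patterns, one of which is coded by each of two nodes with limiting frequency $\frac12$.*

(b) *If $\tau<\tau^*$, there is a list with five distinct patterns, one of which is coded alternately by two nodes. The margin between the two nodes on these trials stays above a positive constant, and the LTM traces do not converge.*

*Proof.* Take two working nodes $a,b$ of height 4, and let $U=[a,b;0]$.

For (a), use the list $[a;0]$, $[b;0]$, $U$. By Lemmas 3 and 4, the templates are $W_a$ and $W_b$, and the sets $S_q$ are $\{a\}$, $\{b\}$, and $\{a,b\}$. The balanced load is $\chi_a=\chi_b=\frac32$. By (7), each node codes $U$ with limiting frequency $\frac12$.

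For (b), use the list

$$\text{solo lap for }a,\quad\text{solo lap for }b,\quad[a;0],\quad U,\quad\text{solo lap for }a,\quad[b;0],\quad U .$$

By Lemmas 3 and 4, the state is regular at each occurrence of $U$. The levels $(u_a,u_b)$ are $(4,2)$ at the first occurrence and $(2,4)$ at the second. Hence $U$ is coded alternately by $a$ and $b$, with the margin (14). For $i\in E_2$, the trace $z_{ai}$ falls by at least $\bar z(1-e^{-\tau})$ at the end of every lap of $a$, so it does not converge. This completes the proof of Theorem 3.

Theorems 1 and 3 show that, for $0<\rho<1$, the LTM traces converge on all lists if and only if $\tau\ge\tau^*$.

## 7. COUNTING WITH DECAYED TRACES

From now on $\tau<\tau^*$. Lemma 3 leaves open the competition between two nodes at the same level. We now show that this competition can compare two unbounded integers.

A *counter node* is a working node of height 4 whose first trial is seeded and whose trials follow the sequence of types in repeated laps. Its *phase* is the number of trials it has coded, modulo $s$. Its level is 2 at phase 0, and 4 at every other phase.

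After commitment, the active set of a counter node depends only on the type of the trial. It makes no difference whether the input is solo, seeded, or a pair input.

**LEMMA 5 (Comparison of lap counts).** *Let $s$ be large. In a regular state, suppose that counter nodes $a$ and $b$ are at phase 0 and have completed $\nu_a$ and $\nu_b$ laps, where $1\le\nu_a<\nu_b$. Then $[a,b;0]$ is coded by $a$.*

*Proof.* Let $j\in\{a,b\}$. By (4), one unseeded lap acts on each $z_{ij}$ as an affine contraction of $[0,1]$. Repeated unseeded laps therefore have a unique periodic solution $z^*_i$. It vanishes for $i\notin W_j$, and for $i\in W_j$ it depends only on whether $i\in E_2$. Thus the sum $T^*=\sum_{i\in W_j}z_i^*$ at phase 0 is the same for $a$ and $b$.

From the second trial of $j$ on, $z_{ij}$ and $z_i^*$ obey the same recursion. Each trial multiplies their difference by $e^{-\gamma|X|}$, and by a further factor $e^{-\gamma\beta}$ if $i\in X$. Let $\Pi(\nu)$ be the product of the factors $e^{-\gamma|X|}$ over trials $2,\dots,\nu s$. This is the same function for both nodes, and

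$$\Pi(\nu+1)\le e^{-\gamma s^2}\,\Pi(\nu). \tag{16}$$

Let $z'_{ij}$ denote the traces just after the first trial of $j$, and let $I=[a,b;0]$. Then

$$O_j-T^*=\Pi(\nu_j)\Big(\sum_{i\in I\setminus W_j}z'_{ij}+\eta_j\Big), \tag{17}$$

where $\eta_j$ collects the contributions of the $s+4$ features of $W_j$. Each of these is active on trials $2,\dots,s-1$. Hence, for large $s$,

$$|\eta_j|\le(s+4)e^{-\gamma\beta(s-2)}\le\frac1{2s}.$$

The sum in (17) is at most $L$ by Lemma 1. It includes the seed $d$, which was active on the first trial. Whatever the initial traces were,

$$z'_{dj}\ge\frac{L(1-e^{-\gamma s})}{\beta+s+5}\ge\frac1s$$

for large $s$, because $L>1$. So the factor in parentheses in (17) lies between $1/(2s)$ and $L+1$. For large $s$ we have $(L+1)e^{-\gamma s^2}<1/(2s)$. Then (16) and (17) give $O_a>O_b$, and Lemma 3(i) shows that $a$ codes the input. This completes the proof of Lemma 5.

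## 8. EXECUTION OF A PROGRAM BY A CYCLIC LIST

A *guarded program* has integer registers $\xi_1,\dots,\xi_R$, initially zero, and a finite sequence of instructions of the form

$$\text{if }\ \xi_p\le0\ \text{ then }\ \xi\leftarrow\xi+\delta, \tag{18}$$

where the index $p$ and the vector $\delta\in\mathbb Z^R$ belong to the instruction. The condition $\xi_p\le0$ is its *guard*. One *round* executes the instructions in order, and rounds are repeated forever.

**THEOREM 4 (Universal computation).** *Fix $L>1$, $K>0$, $0<\rho<1$, $0<\bar z<1$, and $0<\tau<\tau^*$. From any guarded program one can compute a number $M$ and a list of resolved patterns with the following properties, for every $N\ge2R+2$ and all admissible initial traces.*

(i) *Each instruction has a test pattern and two associated nodes. On the $t$th list presentation, the test pattern is coded by the first node if the guard holds in round $t$, and by the second node otherwise.*

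(ii) *The code self-stabilizes if and only if the truth value of each guard is eventually the same in every round.*

(iii) *After the first list presentation, no template changes, no node becomes committed, and every input has direct access.*

*The number $M$ and the set of patterns used do not depend on the vectors $\delta$.*

*Proof.* Fix one sufficiently large $s$. For each register $\xi_p$, take two counter nodes $a_p$ and $b_p$. Take also two working nodes of height 7, a *reader* $r$ and a *gate* $g$.

The list begins with one seeded lap for each working node. It continues with one *block* of inputs for each instruction. All pair inputs in a block carry a tag that belongs to that block alone.

We show by induction that, between blocks, the state is regular, every counter node is at phase 0, and the lap counts satisfy

$$\nu_{a_p}-\nu_{b_p}=2\xi_p\qquad\text{for all }p. \tag{19}$$

On the first presentation, the seeded laps establish these properties by Lemmas 3 and 4. On later presentations they add one lap to every counter node, and so preserve them.

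Consider an instruction (18), and write $a=a_p$ and $b=b_p$. Choose an integer $k_j\ge1$ for every counter node $j$ so that

$$k_{a_{p'}}-k_{b_{p'}}=2\delta_{p'}\qquad\text{for all }p'.$$

The block is given in Table 1. Its inputs are the same whether or not the guard holds.

TABLE 1. The Block for One Instruction

| Step | Inputs | Effect if $\xi_p\le0$ | Effect if $\xi_p>0$ |
|---|---|---|---|
| 1 | A solo lap for $b$ | $\nu_a<\nu_b$ | $\nu_a>\nu_b$ |
| 2 | $s$ copies of $[r;0]$, then $[r;4]$; $s$ copies of $[g;0]$, then $[g;1]$ | $u_r=3$, $u_g=6$ | $u_r=3$, $u_g=6$ |
| 3 | The test pattern $[a,b;0]$ | $a$ wins; $u_a=4$ | $b$ wins; $u_a=2$ |
| 4 | $[a,r;0]$ | $a$ wins; $u_r=3$ | $r$ wins; $u_r=7$ |
| 5 | $[r,g;7]$ | $g$ wins; $u_g=0$ | $r$ wins; $u_g=6$ |
| 6 | $[j;0]$ for each counter node $j$ | $a$ has phase 3, all others phase 1 | $b$ has phase 2, all others phase 1 |
| 7 | A gated run for each counter node | Counter nodes win every trial | $g$ wins every trial |
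| 8 | Solo inputs that finish the current lap of each counter node; then a solo lap for $a$ | All phases are 0 | All phases are 0 |

The *gated run* for $j$ consists of inputs $[j,g;f]$. Their types continue the lap sequence of $j$ from the phase that $j$ has after Step 6 *when the guard holds*. The length of the run is

$$k_as-2\ \text{ for }j=a,\qquad k_bs+1\ \text{ for }j=b,\qquad k_js\ \text{ otherwise}. \tag{20}$$

We now verify the table. After Step 1, $\nu_a-\nu_b=2\xi_p-1$, which is nonzero and is negative exactly when the guard holds. Step 3 therefore follows from Lemma 5.

Steps 4 and 5 follow from Lemma 3(ii). In Step 5, the last type of $r$ is 4 or 0, and the last type of $g$ is 1, so neither equals 7.

Suppose that the guard holds. The gate enters Step 7 at level 0, with last type 7. Counter nodes have level at least 2. Whenever an input of type 2 arrives, the addressed counter node has last type 0. By Lemma 3(ii), the counter nodes win all trials of Step 7, and the gate is untouched. By (20), $b$ ends at phase 2 and all other counter nodes end at phase 1.

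Suppose that the guard fails. All counter nodes enter Step 7 at level 4, with last type 0, and the gate enters at level 6. Winning a trial of type 0 or 2 leaves the gate at level 7 or 5. Every input of type 2 is preceded in its run by an input of type 0. By Lemma 3(ii), the gate wins all trials of Step 7, and the counter nodes are untouched. Again $b$ is at phase 2 and all other counter nodes are at phase 1.

The phases thus agree in the two cases, so Step 8 is well defined. In both cases every counter node follows its lap sequence throughout the block.

It remains to check the condition for regularity in Lemma 3(iii).

- A trial of type 2 that ends a lap follows $s-1$ trials of type 0 at the same node.
- The trials of types 1, 4, and 7 are protected by the $s$ trials of type 0 in Step 2.
- When the gate wins a trial of type 2 in Step 7, it has just won at least $s-4$ trials of type 0, because every run starts from a phase between 1 and 3.

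Hence the state stays regular.

If the guard fails, the block adds two laps to each of $a$ and $b$, and one lap to every other counter node. The differences (19) are unchanged. If the guard holds, each counter node $j$ completes $k_j$ further laps. By the choice of the $k_j$, this adds $\delta$ to $\xi$. The induction is complete, and (i) follows.

A solo input is always coded by the node it addresses. A pair input occurs in only one block, because of its tag, and the node that codes it is determined by the truth value of that block's guard. Together with (i), this proves (ii). Property (iii) follows from regularity and Lemma 3(i). Finally, the vectors $\delta$ affect only the lengths (20). This completes the proof of Theorem 4.

## 9. UNDECIDABILITY OF SELF-STABILIZATION

A *two-counter machine* has finitely many states and two nonnegative integer counters. One state is halting. Each other state either increments a counter and moves to a prescribed state, or tests a counter. A test moves to one state if the counter is zero, and otherwise decrements it and moves to a second state.

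We use Minsky's theorem [17, Chap. 14]: there is a two-counter machine for which it is undecidable, given $\omega\in\mathbb N$, whether it halts from the counter values $(\omega,0)$. By inserting intermediate states, we may assume that no transition leads from a state to itself.

**THEOREM 5 (Undecidability).** *Fix $L>1$, $K>0$, $0<\rho<1$, $0<\bar z<1$, and $0<\tau<\tau^*$. There are numbers $M$ and $N_0$ and a finite alphabet of resolved patterns with the following property. For any fixed $N\ge N_0$ and any fixed admissible initial traces, it is undecidable whether the code self-stabilizes on a given list over this alphabet. Moreover, among lists on which it does self-stabilize, the number of presentations needed is not bounded by any computable function of the length of the list.*

*Proof.* We translate Minsky's machine into a guarded program. Describe its configuration by the counters $c_1,c_2$ and by one variable $y_\sigma$ for each state $\sigma$. This variable is 0 if $\sigma$ is the current state and 1 otherwise. Add a flag $\varphi$, initially 0.

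Each transition adds a constant vector to these variables. Any integer affine function of them can therefore be kept in a register and used as a guard. The program consists of the following instructions, in order.

1. The first instruction is guarded by a register used nowhere else. It increases that register by 1, and loads every other register with its value in the initial configuration $(\omega,0)$. It acts only in the first round.
2. For each incrementing state $\sigma$, an instruction with guard $y_\sigma\le0$ performs the transition.
3. For each state $\sigma$ that tests a counter $c$, an instruction with guard $y_\sigma+c\le0$ performs the zero transition. It is followed immediately by an instruction with guard $y_\sigma\le0$, which performs the decrementing transition.
4. An instruction with guard $\varphi\le0$ adds 2 to $\varphi$. A final instruction, with guard $1-y_{\rm halt}\le0$, subtracts 1 from $\varphi$.

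In item 3, the second instruction acts only if the state is still $\sigma$, which means that $c>0$. Thus every transition performed is a correct step of the machine. Until the machine halts, each round performs at least one step, and at most a fixed number of steps.

While the machine has not halted, $\varphi$ alternates between 0 and 1 in successive rounds, and the guard $\varphi\le0$ alternates with it. Once the machine has halted, $\varphi$ becomes positive and all guards fail from then on. By Theorem 4(ii), the code self-stabilizes if and only if the machine halts.

Only the vector $\delta$ of the first instruction depends on $\omega$. Hence $M$, the number $N_0$ of working nodes, and the alphabet are independent of $\omega$. This proves undecidability.

The code cannot be stable while $\varphi$ alternates. A computable bound on the number of presentations would therefore give a computable bound, in terms of $\omega$, on the length of every halting run. This would decide the halting problem. This completes the proof of Theorem 5.

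Eventual periodicity also fails below $\tau^*$. Apply the same translation to a machine that moves a number back and forth between its counters, adding one each time. One of its zero tests succeeds infinitely often with unbounded gaps, so the coding sequence is not eventually periodic.

Corollary 1 and Theorem 5 together locate the boundary exactly.

**COROLLARY 2 (The critical duration).** *Fix rational parameters with $0<\rho<1$. Consider the problem of deciding, given $M$, $N$, rational admissible initial traces, and a list of resolved patterns, whether the code self-stabilizes. This problem is decidable if and only if $\tau\ge\ln(1/\bar z)$.*

## 10. CONCLUDING REMARKS: STABLE TEMPLATES AND STABLE CODES

In the fast learning theory, the template of a node determines its bottom–up traces, so stable templates give a stable code. A finite trial duration separates these two notions. The $\frac23$ Rule still stabilizes the templates, but the bottom–up traces carry further information, and that information can govern the choice of category forever.

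The practical consequences differ on the two sides of $\tau^*$. Above it, and for resolved lists, (8) shows that perpetual recoding occurs only between nodes whose inputs approach a common limit. Below it, Theorem 3(b) gives recoding with a fixed margin, which sufficiently small errors in the $F_2$ competition cannot remove. The unbounded counters of Section 7 do rely on exact comparison of very small quantities, so Theorem 5 is a statement about the noise-free equations.

Three cases remain open. For $\tau\ge\tau^*$, we have proved periodicity only for resolved patterns. Our constructions require $\rho<1$. Finally, their patterns grow as $\tau$ decreases, so they do not describe the limit $\tau\to0$ for one fixed list.
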